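# Hierarchical Clustering with Guarantees for Every Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for hierarchical clustering, including proportional fairness, are usually obtained one criterion at a time. We give a reduction from hierarchical to flat clustering in finite metric spaces that approximately preserves the loss of every individual agent. Suppose that an arbitrary $j$-clustering is given for every $j$. We compute one hierarchy in which each level $k$ gives every agent at most $16$ times its maximum loss in the given $j$-clustering, for some $j>k/4$. The number $4$ is optimal. For any ordered list of centers, we compute one hierarchy that uses at most $(1+\varepsilon)j$ clusters to serve every agent within $O(\varepsilon^{-2})$ times its distance to the first $j$ centers. Without extra clusters, this factor can be $\Omega(n/\log n)$ for $n$ agents. For the average loss, a constant factor can require $\Omega(\log n)$ times more clusters, and $O(\log n)$ times more suffice. As a consequence, for every monotone norm objective, such as $k$-center, $k$-median or $k$-means, some hierarchy lies in the global $(O(\varepsilon^{-2}),O(1/\varepsilon))$-core while each level $k$ costs at most $O(\varepsilon^{-2})$ times the optimum with $\lceil(1-\varepsilon)k\rceil$ centers. The coalition-size factor $O(1/\varepsilon)$ is optimal up to a constant.

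## 1 Introduction

A hierarchical clustering contains one clustering for each number $k$ of clusters, and these clusterings are nested. Good flat clusterings for different values of $k$ can cut across each other. A guarantee for flat clustering therefore does not automatically hold for hierarchies. It took separate arguments to obtain hierarchies that approximate $k$-center (Dasgupta & Long, 2005) and $k$-median (Plaxton, 2006) at every level.

Recently, Anonymous (2026) did the same for proportional fairness. They view the data points as agents and ask that, at every level $k$, no group of $\delta n/k$ agents can all reduce their losses by a factor of more than $\alpha$ by forming a cluster. This is the *global $(\alpha,\delta)$-core*. They show that the standard linkage methods fail this requirement, and that it can be unsatisfiable for $\delta=1$. They then design an algorithm for $\delta=2$.

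A user of their algorithm has to give up the hierarchy they would otherwise have used, and receives no bound on any standard objective. Adding such a bound, or changing the fairness notion, seems to call for yet another algorithm. However, all these criteria depend only on the losses of the individual agents, and all of them prefer smaller losses. This suggests a more basic question: *can arbitrary flat clusterings be made nested so that no agent loses more than a constant factor?*

**Our contributions.** We answer this question for the maximum loss, the centroid loss and the average loss. We begin with lower bounds on the number of clusters that such a reduction needs (Section 3).

For the maximum loss (Section 4), take any list of sets of agents. We compute a hierarchy in which, for every $q$, level $q+1$ gives each agent at most $16$ times its loss in any of the first $q$ sets that contains it (Theorem 4). Thus flat guarantees transfer to hierarchies at a factor of $16$ in the losses and $4$ in the number of clusters. No reduction of this generality can improve on $4$, whatever factor it allows in the losses. For the average loss, the right overhead in the number of clusters is $\Theta(\log n)$.

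Our main result (Theorem 6 in Section 5) allows the list to contain centers as well as sets. Each set costs one cluster and each center costs $1+\varepsilon$ clusters. Every agent keeps both kinds of guarantee up to a factor of $O(\varepsilon^{-2})$, independently of $n$, the dimension and the aspect ratio. The factor has to grow polynomially in $1/\varepsilon$.

Because lists can be interleaved, guarantees can now be combined (Section 6).

- Any hierarchy, such as the output of average linkage, can be turned into one in the global $(16,12)$-core under the maximum loss. Each agent's maximum loss at the new level $3k$ is at most $16$ times that at the old level $k$.
- Giving up an $\varepsilon$ fraction of the clusters makes the global $(O(\varepsilon^{-2}),40/\varepsilon)$-core compatible with an $O(\varepsilon^{-2})$-approximation of any one monotone norm objective at all levels. A coalition-size factor below $1/\varepsilon$ is impossible.
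- One hierarchy is proportional, individually fair, and near-optimal for $k$-center, $k$-median and $k$-means at once, up to constant factors in the losses and in the number of clusters.

For the maximum-loss core alone, our reduction gives $(16,4)$, so the $(16,2)$ bound of Anonymous (2026) remains better. We have not optimized the constants in Theorem 6, which are large. Results marked ★ are proved in the appendix.

**Related work.** Proportional clustering was introduced by Chen et al. (2019) and extended to the non-centroid setting by Caragiannis et al. (2024). Both works show that it can conflict with standard objectives when the number of clusters is fixed. Cookson et al. (2025) combine centroid and non-centroid losses in a single flat clustering. Our notion of individual fairness is that of Jung et al. (2020). Maity & Das (2026) study a different one for hierarchies, based on the distortion of local neighborhoods.

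Lin et al. (2010) give a general framework for approximating a single objective at every level, with exactly $k$ clusters. Arutyunova & Röglin (2022) determine the best possible factors for the radius and diameter objectives. These methods select the levels at which the optimal cost grows by a constant factor, so that the errors from nesting form a geometric series. This choice is unavailable to us. The losses of different agents grow at different levels, and in arbitrary flat clusterings they need not even be monotone.

Mettu & Plaxton (2003) and Chrobak et al. (2008) construct nested sets of *centers*, whose clusters need not be nested. We take the doubling argument behind the number $4$, and the argument for its optimality, from Chrobak et al. Tree embeddings give guarantees for all pairs of points but have logarithmic distortion (Fakcharoenphol et al., 2004), even if each point has $1+\varepsilon$ copies in expectation (Filtser & Le, 2021).

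## 2 Model and Notation

Let $\mathcal N$ be a set of $n\ge2$ agents with a pseudo-metric $d$. We assume that some distance is positive, and scale $d$ so that the smallest positive distance is $1$. We write $B(x,r)=\{y\in\mathcal N: d(x,y)\le r\}$ and $d(x,F)=\min_{f\in F}d(x,f)$. A nonempty set $S\subseteq\mathcal N$ has diameter $\operatorname{diam}(S)$ and *radius*
$$\operatorname{rad}(S)=\min_{y\in S}\max_{z\in S}d(y,z).$$

A *$k$-clustering* $\mathcal C$ is a partition of $\mathcal N$ into $k$ nonempty clusters, and $\mathcal C(x)$ denotes the cluster of $x$. A *hierarchical clustering* is a sequence $\mathcal C^1,\dots,\mathcal C^n$ in which $\mathcal C^k$ is a $k$-clustering and $\mathcal C^{k+1}$ refines $\mathcal C^k$. We call $\mathcal C^k$ its *level* $k$. A clustering is *centered* if each cluster $C$ has a center $c(C)\in C$. A hierarchical clustering is centered if each of its levels is.

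For $x\in C$, the *maximum loss* and the *average loss* are
$$\operatorname{loss}^{\max}_x(C)=\max_{y\in C}d(x,y),\qquad \operatorname{loss}^{\rm avg}_x(C)=\frac1{|C|}\sum_{y\in C}d(x,y).$$
A loss is *distance-bounded* if it always lies between these two. We write $\operatorname{loss}_x(\mathcal C)=\operatorname{loss}_x(\mathcal C(x))$. In a centered clustering, the *centroid loss* of $x$ is $\operatorname{loss}^{\rm cen}_x(\mathcal C)=d(x,c(\mathcal C(x)))$. Note that
$$\operatorname{rad}(C)\le\operatorname{loss}^{\max}_x(C)\le\operatorname{diam}(C)\le2\operatorname{rad}(C).\tag{1}$$

**Definition 1 (domination).** A clustering $\mathcal C$ *$\alpha$-dominates* a clustering $\mathcal A$ under a given loss if $\operatorname{loss}_x(\mathcal C)\le\alpha\operatorname{loss}_x(\mathcal A)$ for every agent $x$.

**Proportional fairness.** A coalition $S$ *$\alpha$-blocks* $\mathcal C$ if $\alpha\operatorname{loss}_x(S)<\operatorname{loss}_x(\mathcal C)$ for all $x\in S$. A $k$-clustering is in the *$(\alpha,\delta)$-core* if no coalition of size at least $\delta n/k$ $\alpha$-blocks it (Caragiannis et al., 2024).

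**Definition 2 (global core; Anonymous, 2026).** A hierarchical clustering is in the *global $(\alpha,\delta)$-core* if each of its levels is in the $(\alpha,\delta)$-core.

For individual fairness, let $\rho_j(x)$ be the least $r$ with $|B(x,r)|\ge n/j$. This is the distance within which $x$ may expect one of $j$ centers.

**Objectives.** Let $\Phi$ be a norm on $\mathbb R^{\mathcal N}$ that is monotone on nonnegative vectors. It need not be symmetric. We write $\Phi(\mathcal C)$ for the norm of the vector of centroid losses and $\Phi(F)$ for the norm of $(d(x,F))_{x\in\mathcal N}$. Let $\operatorname{opt}_j(\Phi)$ be the minimum of $\Phi(F)$ over nonempty $F\subseteq\mathcal N$ with $|F|\le j$. The $\ell_\infty$, $\ell_1$ and $\ell_2$ norms give $k$-center, $k$-median and the square root of $k$-means.

## 3 Limitations of Nesting

The first result bounds any reduction that receives one flat clustering for each number of clusters.

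**Theorem 1 (★).** *For every $\alpha\ge1$ and $1\le\delta<4$, there is a metric space with a $j$-clustering $\mathcal A_j$ for each $j\le n$ such that the following holds under the maximum loss. Every hierarchical clustering has a level $k$ that $\alpha$-dominates no $\mathcal A_j$ with $j\ge k/\delta$.*

For the centroid loss, extra clusters are needed even if the given sets of centers are already nested.

**Theorem 2 (★).** *Let $\alpha\ge1$ and $n>2+3\alpha\ln(\alpha+1)$. There are agents $f_1,\dots,f_n$ on the line such that no centered hierarchical clustering satisfies $\operatorname{loss}^{\rm cen}_x(\mathcal C^k)\le\alpha\, d(x,\{f_1,\dots,f_k\})$ for all $x$ and $k$.*

For the average loss, no constant overhead suffices.

**Theorem 3 (★).** *For every integer $h\ge1$, there are $n=2^{h+1}+h$ agents on the line and two $2$-clusterings $\mathcal A,\mathcal A'$ such that the following holds under the average loss, for every $\alpha\ge1$. If levels $k$ and $k'$ of a hierarchical clustering $\alpha$-dominate $\mathcal A$ and $\mathcal A'$ respectively, then $\max\{k,k'\}\ge h/(2\log_2(32\alpha))$.*

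## 4 Nesting under the Maximum Loss

We think of a nonempty set $S\subseteq\mathcal N$ as a *request*: its members ask for clusters of diameter comparable to $\operatorname{rad}(S)$. Requests come in a list, and earlier requests must be met with fewer clusters. They may overlap arbitrarily, and their radii may come in any order.

**Theorem 4.** *For any list $S_1,\dots,S_m$ of nonempty sets of agents, one can compute in polynomial time a hierarchical clustering with*
$$\operatorname{diam}(\mathcal C^k(x))\le16\operatorname{rad}(S_q)\qquad\text{whenever }x\in S_q\text{ and }q<k.$$

We first build an auxiliary tree in order of radius. We then cut it in the order of the list. A cluster of the output will be a node of this tree with some of its descendants removed.

Let $\mathcal P_0$ be the partition of $\mathcal N$ into classes of agents at distance zero. A *cell tree* is a sequence of partitions that starts with $\mathcal P_0$, ends with $\{\mathcal N\}$, and in which each partition refines the next. Its *nodes* are the cells of these partitions. The parent of a cell is the cell containing it in the next partition. A set that occurs in several partitions counts as a separate node each time.

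**Lemma 1.** *Let $\mathcal M_0\subseteq\dots\subseteq\mathcal M_m$ be sets of nodes of a cell tree, each containing the root. There is a hierarchical clustering such that, whenever $k\ge|\mathcal M_q|$, agents in the same cluster of $\mathcal C^k$ belong to exactly the same nodes of $\mathcal M_q$.*

*Proof.* Let $\Pi_q$ group the agents by the set of nodes of $\mathcal M_q$ that contain them. This set is determined by its lowest node, so $|\Pi_q|\le|\mathcal M_q|$. Moreover, $\Pi_{q+1}$ refines $\Pi_q$. Starting from $\{\mathcal N\}$, we can therefore pass through $\Pi_0,\dots,\Pi_m$ and reach the singletons by splitting one cluster in two at a time. In the resulting hierarchy, $\mathcal C^k$ refines $\Pi_q$ whenever $k\ge|\Pi_q|$. ∎

The tree is built with the following step, which we call ABSORB. It receives a partition and some of the requests. Each cell that meets one of these requests is assigned to the *earliest* one it meets. The cells assigned to $S_q$, if there are any, are merged into a new cell $T_q$. All other cells are copied. Apart from the choice of the earliest request, this is the usual nesting step for diameters (Lin et al., 2010; Arutyunova & Röglin, 2022).

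**Lemma 2.** *Suppose that ABSORB receives cells of diameter at most $D$ and requests of radius at most $r$. Then the new cells have diameter at most $2r+2D$. If $S_q$ is one of the requests and $x\in S_q$, then the new cell of $x$ is $T_p$ for some $p\le q$.*

*Proof.* Every agent in $T_p$ is within distance $D$ of $S_p$, and $\operatorname{diam}(S_p)\le2r$. The old cell of $x$ meets $S_q$, so it is assigned to $S_q$ or to an earlier request. ∎

*Proof of Theorem 4.* For a request $S_q$ of radius zero, let $T_q$ be the cell of $\mathcal P_0$ that contains it. Put $r_0=0$ and $r_s=4^{s-1}$ for $s\ge1$. In round $s=1,2,\dots$, apply ABSORB to the requests with radius in $(r_{s-1},r_s]$. Stop after the first round with $r_s\ge\operatorname{diam}(\mathcal N)$ and add the root. By Lemma 2 and induction, the cells after round $s$ have diameter at most $2r_s+8r_{s-1}\le4r_s$.

Let $\mathcal M_q$ consist of the root and all nodes $T_p$ with $p\le q$. Then $|\mathcal M_q|\le q+1$. Take the hierarchical clustering from Lemma 1.

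Let $x\in S_q$ and $k>q$. If $\operatorname{rad}(S_q)=0$, then $\mathcal C^k(x)\subseteq T_q$ has diameter zero. Otherwise, $S_q$ is handled in a round $s$ with $r_s\le4\operatorname{rad}(S_q)$. By Lemma 2, the cell of $x$ after that round belongs to $\mathcal M_q$, so it contains $\mathcal C^k(x)$. Its diameter is at most $4r_s\le16\operatorname{rad}(S_q)$.

The number of rounds is logarithmic in $\operatorname{diam}(\mathcal N)$, so the running time is polynomial in the input size. ∎

**Corollary 5.** *In each of the following cases, the hierarchical clustering can be computed in polynomial time.*

1. *For any clusterings $\mathcal A_1,\dots,\mathcal A_t$, there is a hierarchical clustering whose level $k$ $16$-dominates $\mathcal A_i$ under the maximum loss whenever $k>|\mathcal A_1|+\dots+|\mathcal A_i|$.*
2. *Given a $j$-clustering $\mathcal A_j$ for every $j\le n$, there is a hierarchical clustering in which every level $k$ $16$-dominates some $\mathcal A_j$ with $j>k/4$ under the maximum loss.*
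3. *For any clusterings $\mathcal A_1,\dots,\mathcal A_t$, there is a hierarchical clustering whose level $k$ $64$-dominates $\mathcal A_i$ under every distance-bounded loss whenever $k>\lceil\log_2n\rceil(|\mathcal A_1|+\dots+|\mathcal A_i|)$.*

*Proof.* For the first part, list the clusters of $\mathcal A_1,\dots,\mathcal A_t$ in this order, and use Theorem 4 and inequality (1).

For the second part, apply the first to $\mathcal A_2,\mathcal A_4,\mathcal A_8,\dots$. Given $k$, let $j$ be the largest power of two with $2j-2<k$. Then $j>k/4$ and level $k$ $16$-dominates $\mathcal A_j$. For $j=1$, this holds because every clustering $1$-dominates $\{\mathcal N\}$ under the maximum loss.

For the third part, consider a given cluster $A$. Let $y\in A$ have the least average loss in $A$, and call this loss $\mu$. In the list, replace $A$ by the sets $A\cap B(y,2^i\mu)$ for $1\le i\le\lceil\log_2n\rceil$. The last of these is $A$, since $d(x,y)\le n\mu$ for all $x\in A$. Averaging the triangle inequality over $A$ gives
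$$d(x,y)\le\operatorname{loss}^{\rm avg}_x(A)+\mu\le2\operatorname{loss}^{\rm avg}_x(A).$$
So the first of the sets that contains $x$ has radius at most $\max\{2\mu,2d(x,y)\}\le4\operatorname{loss}^{\rm avg}_x(A)$. Theorem 4 now gives $\operatorname{diam}(\mathcal C^k(x))\le64\operatorname{loss}^{\rm avg}_x(A)$. ∎

By Theorems 1 and 3, neither the number $4$ in the second part nor the order $\log n$ in the third part can be improved.

## 5 Nesting with Centers

We now also allow *center requests*. Such a request names an agent $f$, and every agent $x$ asks for a center within distance comparable to $d(x,f)$. This amounts to requesting balls of all radii around $f$, and we want to pay for little more than one cluster.

Consider a list of $m$ requests, where request $q$ is either a set $S_q$ or a center $f_q$. Let $a(q)$ and $b(q)$ be the numbers of set requests and center requests among the first $q$. Let $F_q$ be the set of centers among the first $q$. For $\varepsilon\in(0,1]$, put
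$$L=\lceil1/\varepsilon\rceil+1,\qquad\beta=24L+6,\qquad\gamma(\varepsilon)=\beta^2=O(\varepsilon^{-2}).$$

**Theorem 6.** *For every list of requests and every $\varepsilon\in(0,1]$, PRIORITYNEST (Algorithm 1) computes in polynomial time a centered hierarchical clustering with the following property. Whenever*
$$k\ge a(q)+\max\{1,\lfloor(1+\varepsilon)b(q)\rfloor\},\tag{2}$$
*we have*

1. *$\operatorname{diam}(\mathcal C^k(x))\le\gamma(\varepsilon)\operatorname{rad}(S_p)$ for every set request $p\le q$ and every $x\in S_p$, and*
2. *$\operatorname{loss}^{\rm cen}_x(\mathcal C^k)\le\gamma(\varepsilon)\,d(x,F_q)$ for every agent $x$, if $F_q\neq\emptyset$.*

The algorithm again builds a cell tree. Each node now has a *rank*, which is either the index of a center request or $\infty$. The rank is the position in the list from which on the node must contain a point that serves its agents. A cell close to an early center needs a small rank. It can obtain one by merging with the cell of that center, but long chains of such merges create large diameters. We interrupt these chains by creating extra centers, and charge each extra center to $L$ cells along its chain.

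This is done by the step GATHER. It receives a radius $r$ and a partition into ranked cells of diameter at most $r$. Fix an agent $y_X$ in each cell $X$, and define
$$\operatorname{need}(X)=\min\bigl(\{\operatorname{rank}(X)\}\cup\{q:\ q\text{ is a center request and }d(f_q,X)\le r\}\bigr).$$
Call $X$ *settled* if $\operatorname{need}(X)=\operatorname{rank}(X)$. We process the cells by nondecreasing need, with settled cells first in case of ties.

- A settled cell becomes the *founder* of a new group.
- An unsettled cell $X$ joins the group of any previously processed founder $Y$ with $d(y_X,y_Y)\le6Lr$. If there is no such founder, $X$ becomes the founder of a new group.

Each group is merged into one new cell, whose rank is the need of its founder.

> **Algorithm 1:** PRIORITYNEST
>
> **Input:** metric space $(\mathcal N,d)$, a list of requests, $\varepsilon\in(0,1]$
> **Output:** a centered hierarchical clustering
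>
> 1. Start with $\mathcal P_0$. The rank of a cell is the least $q$ such that it contains $f_q$, or $\infty$ if there is none. For each set request $S_q$ of radius zero, let $T_q$ be the cell containing it.
> 2. Put $r_0=0$ and $r_s=\beta^{s-1}$. For $s=1,2,\dots$, up to the first $s$ with $r_s\ge\operatorname{diam}(\mathcal N)$:
>    - apply GATHER with radius $r_s$;
>    - apply ABSORB to the set requests with radius in $(r_{s-1},r_s]$, giving each new cell the least rank of its children.
> 3. Add the root, with the least rank of its children.
> 4. Cut the resulting cell tree and choose centers as in the proof of Theorem 6.

For a fixed $q$, call a node *live* if its rank is at most $q$.

**Lemma 3.** *The cell tree built by PRIORITYNEST has the following properties.*

1. *In round $s$, cells have diameter at most $\beta r_s/2$ after GATHER and at most $\beta r_s=r_{s+1}$ after ABSORB.*
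2. *The rank of a node is at most the rank of each of its children.*
3. *If $F_q\ne\emptyset$, then every agent $x$ lies in a live node of diameter at most $\frac12\beta^2d(x,F_q)$.*

*Proof.* By induction, the cells entering round $s$ have diameter at most $r_s$. Every agent in a group with founder $Y$ is within distance $(6L+1)r_s$ of $y_Y$. So the group has diameter at most $(12L+2)r_s\le\beta r_s/2$. By Lemma 2, the cells after ABSORB have diameter at most $2r_s+2(12L+2)r_s=\beta r_s$.

The second part needs checking only for GATHER. If $X$ is in the group founded by $Y$, then $\operatorname{need}(Y)\le\operatorname{need}(X)\le\operatorname{rank}(X)$.

For the third part, if $d(x,F_q)=0$, then the cell of $x$ in $\mathcal P_0$ is live. Otherwise, let $s$ be the first round with $r_s\ge d(x,F_q)$, so that $r_s\le\beta d(x,F_q)$. In this round, the cell of $x$ has need at most $q$. Its group is therefore live, and has diameter at most $\beta r_s/2$. ∎

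A live node is *minimal* if it has no live child. The next lemma is the key step. It bounds the number of minimal live nodes over all rounds together, and for all $q$ at once.

**Lemma 4.** *For every $q$, there are at most $(1+\varepsilon)b(q)$ minimal live nodes.*

*Proof.* Consider one call of GATHER, with radius $r$. For an unsettled cell $X$, let $\pi(X)$ be the input cell that contains $f_{\operatorname{need}(X)}$. By step 1 of the algorithm and the second part of Lemma 3, every node containing $f_p$ has rank at most $p$. Hence
$$\operatorname{need}(\pi(X))\le\operatorname{rank}(\pi(X))\le\operatorname{need}(X).\tag{3}$$
If both inequalities are tight, then $\pi(X)$ is settled. In every case, therefore, $\pi(X)$ is processed before $X$. Moreover, $d(y_X,y_{\pi(X)})\le3r$.

Let $u$ be the number of live settled cells, and let $g$ be the number of unsettled founders with need at most $q$. The call produces exactly $u+g$ live cells. At most $g$ of them are minimal, since a live settled founder is a live child of its group.

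Let $X$ be one of these $g$ founders. We claim that its *trail* $\pi(X),\pi^2(X),\dots,\pi^L(X)$ is well defined and consists of $L$ distinct live unsettled cells. Suppose that $i\le L$ and that $\pi^i(X)$ is defined. This cell is processed before $X$, and $d(y_X,y_{\pi^i(X)})\le3Lr$. If it were a founder, then $X$ would have joined an existing group. So it is not a founder. In particular, it is unsettled and $\pi^{i+1}(X)$ is defined. The cells of the trail are distinct because each is processed before the previous one. They are live by (3). This proves the claim.

Two distinct unsettled founders $X,X'$ satisfy $d(y_X,y_{X'})>6Lr$, so their trails are disjoint. The call thus receives at least $u+Lg$ live cells. It reduces the number of live cells by at least $(L-1)g$.

ABSORB and the addition of the root create no minimal live nodes and do not increase the number of live cells. There are at most $b(q)$ live cells in $\mathcal P_0$. Hence the values of $g$ over all calls sum to at most $b(q)/(L-1)\le\varepsilon b(q)$. Adding the live cells of $\mathcal P_0$ gives the bound. ∎

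To turn live nodes into nested clusters, we use a path decomposition in the style of Sleator & Tarjan (1983). Related constructions give nested clusterings of ultrametrics (Draganov et al., 2025). For each non-leaf node, fix a child of least rank as its *preferred* child. Fix an agent in each leaf. For a node $V$, let $z(V)$ be the fixed agent of the leaf reached from $V$ by following preferred children. These choices do not depend on $q$. Let $\mathcal H_q$ consist of the root and all live nodes that are not preferred children. Then $\mathcal H_q\subseteq\mathcal H_{q+1}$.

**Lemma 5.** *Consider any ranked cell tree in which no node has a larger rank than one of its children, and any $q$ for which the root is live. Then $|\mathcal H_q|$ is at most the number of minimal live nodes. Moreover, if $V$ is the lowest node of $\mathcal H_q$ containing an agent $x$, then $z(V)$ lies in every live node containing $x$.*

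*Proof.* From a node of $\mathcal H_q$, follow preferred children as long as they are live. If a node has any live child, then its preferred child is live. So this walk ends at a minimal live node. The start of the walk is the lowest node of $\mathcal H_q$ at or above its end, so different starts give different ends.

Let $U$ be the lowest live node containing $x$. The nodes from $U$ up to, but excluding, $V$ are live and lie outside $\mathcal H_q$. Thus they are all preferred children, and $z(V)=z(U)\in U$. ∎

*Proof of Theorem 6.* Let $\mathcal M_q$ consist of $\mathcal H_q$ and all nodes $T_p$ with $p\le q$. If $b(q)=0$, then $\mathcal H_q$ contains only the root. Otherwise, Lemmas 4 and 5 give $|\mathcal H_q|\le\lfloor(1+\varepsilon)b(q)\rfloor$. So (2) implies $k\ge|\mathcal M_q|$. Take the hierarchical clustering from Lemma 1. For each level $k$, it suffices to prove both statements for the largest $q$ satisfying (2).

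Let $p\le q$ and $x\in S_p$. If $\operatorname{rad}(S_p)=0$, then $\mathcal C^k(x)\subseteq T_p$ has diameter zero. Otherwise, $S_p$ is handled in a round $s$ with $r_s\le\beta\operatorname{rad}(S_p)$. By Lemma 2, the cell of $x$ after this round belongs to $\mathcal M_q$, so it contains $\mathcal C^k(x)$. By Lemma 3, its diameter is at most $\beta r_s\le\beta^2\operatorname{rad}(S_p)$.

If $F_q=\emptyset$, choose centers arbitrarily. Otherwise, let $C\in\mathcal C^k$. All members of $C$ have the same lowest node $V$ in $\mathcal H_q$. Lemmas 3 and 5 give $d(x,z(V))\le\frac12\beta^2d(x,F_q)$ for each $x\in C$. Let $c(C)$ be a member of $C$ closest to $z(V)$. Then
$$d(x,c(C))\le2\,d(x,z(V))\le\beta^2d(x,F_q)\qquad\text{for all }x\in C.$$
As before, there are logarithmically many rounds, each taking polynomial time. ∎

**Remark 1.** If $n<1/\varepsilon$, then $\lfloor(1+\varepsilon)j\rfloor=j$ for all $j\le n$. Theorem 2 therefore shows that any valid replacement for $\gamma(\varepsilon)$ is $\Omega(1/(\varepsilon\log(1/\varepsilon)))$ as $\varepsilon\to0$.

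**Remark 2.** Suppose that we are given an arbitrary set $E_j$ of $j$ centers for each $j$, and let $\varepsilon\le1/2$. List the members of $E_1,E_2,E_4,\dots$. Level $k$ meets the first $\lceil(1-\varepsilon)k\rceil$ requests, or all of them if the list is shorter. So for some $j>(1-\varepsilon)k/4$, it gives every agent $x$ centroid loss at most $\gamma(\varepsilon)d(x,E_j)$.

## 6 Hierarchical Clusterings in the Global Core with Further Guarantees

We first express proportionality as a list of requests. The flat algorithm GREEDYCAPTURE (Caragiannis et al., 2024) with parameter $j$ repeatedly removes a set of $\lceil n/j\rceil$ remaining agents of least radius. When fewer agents remain, they form one last cluster. This gives at most $j$ clusters. Let $\mathcal G$ list these clusters for $j=2,4,8,\dots$ in this order. We only use finite prefixes of $\mathcal G$.

**Lemma 6.** *Let $a\ge0$. Suppose that $\operatorname{diam}(\mathcal C(x))\le\alpha\operatorname{rad}(G)$ whenever $G$ is among the first $a$ entries of $\mathcal G$ and $x\in G$. Then no coalition of size at least $4n/(a+1)$ $\alpha$-blocks $\mathcal C$ under the maximum loss. No coalition of size at least $8n/(a+1)$ $2\alpha$-blocks $\mathcal C$ under any distance-bounded loss.*

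*Proof.* Let $|S|\ge4n/(a+1)$, and let $j$ be the largest power of two with $2j-2\le a$. Then $|S|>n/j$. Hence $j\ge2$, and the first $a$ entries include all clusters for parameter $j$. Let $G$ be the first of these clusters that meets $S$. When $G$ was chosen, all of $S$ was available, so $\operatorname{rad}(G)\le\operatorname{rad}(S)$. Any $x\in G\cap S$ thus has $\operatorname{diam}(\mathcal C(x))\le\alpha\operatorname{rad}(S)$. By inequality (1), $S$ does not $\alpha$-block.

The second statement trades coalition size for the loss factor, as in the bicriteria bound of Caragiannis et al. (2024). Let $|S|\ge8n/(a+1)$, and let $y\in S$ have the least average loss $\mu$ in $S$. The set $S\cap B(y,2\mu)$ contains at least half of $S$ and has radius at most $2\mu$. By the first paragraph, one of its members $x$ satisfies
$$\operatorname{loss}_x(\mathcal C)\le\operatorname{diam}(\mathcal C(x))\le2\alpha\mu\le2\alpha\operatorname{loss}_x(S).\qquad∎$$

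Applying Theorem 4 to $\mathcal G$ alone gives a hierarchy in the global $(16,4)$-core for the maximum loss, and in the global $(32,8)$-core for every distance-bounded loss. Interleaving $\mathcal G$ with other lists gives more. First, any hierarchy can be made proportional at a bounded cost to each agent.

**Theorem 7.** *Consider the maximum loss. Given any hierarchical clustering $\mathcal A^1,\dots,\mathcal A^n$ and an integer $t\ge1$, one can compute in polynomial time a hierarchical clustering in the global $(16,8t+4)$-core whose level $k$ $16$-dominates $\mathcal A^j$ whenever $k\ge(2+1/t)j$.*

*Proof.* For $j=2,\dots,n$, list the two clusters of $\mathcal A^j$ that are not in $\mathcal A^{j-1}$. After every $t$ such pairs, insert the next entry of $\mathcal G$. Apply Theorem 4.

Domination is trivial for $j=1$. For $j\ge2$, all clusters of $\mathcal A^j$ occur among the first $2(j-1)+\lfloor(j-1)/t\rfloor<k$ requests. The first $k-1$ requests contain $a=\lfloor(k-1)/(2t+1)\rfloor$ entries of $\mathcal G$. Since $a+1\ge k/(2t+1)$, Lemma 6 gives the core guarantee. ∎

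For objectives and individual fairness, we need good orderings of centers. The first part of the next lemma is the argument of Chrobak et al. (2008) and Lin et al. (2010), stated for a general norm.

**Lemma 7 (★).**

1. *For every monotone norm $\Phi$, there is an ordering $f_1,\dots,f_n$ of $\mathcal N$ with $\Phi(\{f_1,\dots,f_j\})\le8\operatorname{opt}_j(\Phi)$ for all $j$. Given $c$-approximate solutions and their costs for all $j$, an ordering with factor $8c$ can be computed in polynomial time.*
2. *One can compute in polynomial time an ordering with $d(x,\{f_1,\dots,f_j\})\le17\rho_j(x)$ for all $x$ and $j$.*

**Theorem 8.** *Let $\Phi$ be a monotone norm, let $\varepsilon\in(0,1/2]$, and put $\gamma=\gamma(\varepsilon/2)$. There is a centered hierarchical clustering that*

1. *is in the global $(2\gamma,40/\varepsilon)$-core for every distance-bounded loss, and*
2. *satisfies $\Phi(\mathcal C^k)\le8\gamma\operatorname{opt}_{\lceil(1-\varepsilon)k\rceil}(\Phi)$ for every $k$.*

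*Proof.* Let $t=\lceil2/\varepsilon\rceil\le5/(2\varepsilon)$. List the centers from the first part of Lemma 7, and insert the next entry of $\mathcal G$ after every $t$ centers. Apply Theorem 6 with parameter $\varepsilon/2$.

Fix $k$. Consider the prefix with $b=\lceil(1-\varepsilon)k\rceil=k-\lfloor\varepsilon k\rfloor$ centers and $a=\lfloor b/t\rfloor$ sets. It satisfies (2), since
$$a+\lfloor(1+\varepsilon/2)b\rfloor\le b+2\lfloor\varepsilon b/2\rfloor\le b+\lfloor\varepsilon k\rfloor=k.$$
Every centroid loss is thus at most $\gamma$ times the distance to the first $b$ centers. This gives the bound on $\Phi(\mathcal C^k)$. Moreover, $a+1>b/t\ge\varepsilon k/5$, so Lemma 6 gives the core guarantee. ∎

The order of the coalition-size factor is optimal, already for a single level.

**Theorem 9 (★).** *Let $\alpha\ge1$, $\varepsilon\in(0,1/2]$ and $1\le\delta<1/\varepsilon$, and let $\Phi$ be an $\ell_p$ norm. There are an instance on the line and a number $k$ such that no centered $k$-clustering $\mathcal C$ in the $(\alpha,\delta)$-core under the maximum loss satisfies $\Phi(\mathcal C)\le\alpha\operatorname{opt}_{\lceil(1-\varepsilon)k\rceil}(\Phi)$.*

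Finally, individual fairness needs almost no extra clusters, and any fixed number of criteria can be met together.

**Theorem 10.**

1. *For every $\varepsilon\in(0,1/2]$, one can compute in polynomial time a centered hierarchical clustering with $\operatorname{loss}^{\rm cen}_x(\mathcal C^k)\le17\gamma(\varepsilon)\rho_{\lceil(1-\varepsilon)k\rceil}(x)$ for all $x$ and $k$.*
2. *Let $\Phi_1,\dots,\Phi_t$ be monotone norms, and put $w=2t+3$ and $\gamma=\gamma(1)$. There is a centered hierarchical clustering in the global $(2\gamma,8w)$-core for every distance-bounded loss such that, for all $k\ge w$, all $i$ and all $x$,*
$$\Phi_i(\mathcal C^k)\le8\gamma\operatorname{opt}_{\lfloor k/w\rfloor}(\Phi_i)\qquad\text{and}\qquad\operatorname{loss}^{\rm cen}_x(\mathcal C^k)\le17\gamma\,\rho_{\lfloor k/w\rfloor}(x).$$

*Proof.* For the first part, apply Theorem 6 to the second ordering of Lemma 7. The number $b=k-\lfloor\varepsilon k\rfloor$ satisfies $\lfloor(1+\varepsilon)b\rfloor\le k$.

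For the second part, Lemma 7 gives $t+1$ orderings, one for each norm and one for individual fairness. Take one entry from each of them and from $\mathcal G$ in turn, and apply Theorem 6 with $\varepsilon=1$. After $j=\lfloor k/w\rfloor$ full turns, the prefix has $a=j$ sets and $b=(t+1)j$ centers. Thus $a+2b=wj\le k$, and (2) holds. The displayed bounds follow from Lemma 7. Since $a+1>k/w$, Lemma 6 gives the core guarantee. ∎

Given polynomial-time $c$-approximations for the flat objectives, the hierarchies in Theorems 8 and 10 can be computed in polynomial time, with an extra factor $c$ in the cost. Constant values of $c$ are known for $k$-center, $k$-median and $k$-means.

**Remark 3.** The first part of Theorem 10 also gives centroid proportionality in the sense of Chen et al. (2019), with nested clusters and almost the exact coalition size. Let $|S|\ge n/((1-\varepsilon)k)$, let $y$ be any proposed center, and let $x\in S$ be farthest from $y$. Then $S\subseteq B(x,2d(x,y))$, and so $\operatorname{loss}^{\rm cen}_x(\mathcal C^k)\le34\gamma(\varepsilon)d(x,y)$.

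## 7 Conclusion

We showed that, under the maximum loss and the centroid loss, nesting costs each agent only a constant factor if the number of clusters may grow by a constant factor. Within these factors, a guarantee that is monotone in the agents' losses only has to be proved for flat clusterings. For the average loss, the overhead is logarithmic in general, although the core itself transfers with constant overhead.

Several quantitative questions remain. We do not know the best constant in Theorem 4. The best factor in Theorem 6 lies between $\Omega(1/(\varepsilon\log(1/\varepsilon)))$ and $O(\varepsilon^{-2})$. It is also open whether a constant-factor individually fair hierarchy exists with no extra clusters, since Theorem 2 only rules out obtaining one by a general reduction.

## A Missing Proofs from Section 3

### A.1 Proof of Theorem 1

Let $M$ be large, and take $n=M^2$ agents at pairwise distance $1$. Let $\mathcal A_j$ consist of the singletons of a set $X_j$ of $j-1$ agents, and one cluster with all other agents. Choose $X_1,\dots,X_M$ pairwise disjoint.

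Suppose that each level $k\le M$ $\alpha$-dominates $\mathcal A_{j(k)}$, where $j(k)\ge k/\delta$. The agents of $X_{j(k)}$ then have loss zero, so they are singletons at level $k$ and at all finer levels. Since $k<n$, level $k$ has at most $k-1$ singletons. In particular, $j(k)\le k\le M$.

Let $1=j_1<\dots<j_t$ be the successive record values of $j(1),\dots,j(M)$, and let $k_i$ be the level at which $j_i$ first occurs. Put $s_i=\sum_{l\le i}(j_l-1)$. Counting singletons at level $k_{i+1}$ gives
$$s_{i+1}\le k_{i+1}-1\le\delta\, j(k_{i+1}-1)\le\delta j_i.$$
Hence $j_{i+1}\le\delta j_i+1$. As $j_t\ge M/\delta$, the number $t$ tends to infinity with $M$.

We finish as in the lower bound for online bidding (Chrobak et al., 2008). Fix $\delta'\in(\delta,4)$. Since $j_i\ge i$, there is an $i_0\ge3$, independent of $M$, such that
$$s_{i+1}\le\delta'(j_i-1)=\delta'(s_i-s_{i-1})\qquad\text{for }i_0\le i<t.$$
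For these $i$, the ratios $y_i=s_i/s_{i-1}\ge1$ satisfy $y_{i+1}\le\delta'(1-1/y_i)\le\min\{4,\delta'y_i/4\}$. Thus $y_t\le4(\delta'/4)^{t-i_0-1}$. This is less than $1$ for large $M$, a contradiction. ∎

### A.2 Proof of Theorem 2

Let $f_1=0$ and $f_i=(1+\frac1{2\alpha})^{-(i-2)}$ for $2\le i\le n$. Suppose that the hierarchy exists. At level $k$, the agents $f_1,\dots,f_k$ have loss zero. They are therefore the centers of the $k$ clusters.

For $2\le k<n$, the loss of $f_{k+1}$ at level $k$ is at most $\alpha(f_k-f_{k+1})=f_{k+1}/2$. So $f_{k+1}$ is not in the cluster of $f_1$ at this level. The merge from level $k+1$ to level $k$ keeps $f_1,\dots,f_k$ apart, so it involves the cluster of $f_{k+1}$. Hence it does not involve the cluster of $f_1$. It follows that $f_1$ is still a singleton at level $2$.

At level $2$, agent $f_n$ thus has center $f_2=1$, which requires $1-f_n\le\alpha f_n$. This means $(1+\frac1{2\alpha})^{n-2}\le\alpha+1$. Since $\ln(1+\frac1{2\alpha})\ge\frac1{3\alpha}$, we get $n\le2+3\alpha\ln(\alpha+1)$, a contradiction. ∎

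### A.3 Proof of Theorem 3

Place a set $P$ of $2^h$ agents at $0$ and a set $Q$ of $2^h$ agents at $-1$. Let $Z$ contain one agent at each of $2,4,\dots,2^h$. Put $\mathcal A=\{P\cup Z,Q\}$ and $\mathcal A'=\{P,Q\cup Z\}$. In both clusterings, the agent at $2^i$ has average loss at most $2^i+3\le2^{i+2}$.

The agents of $Q$ have loss zero at level $k$, and those of $P$ have loss zero at level $k'$. At the finer of these levels, every cluster that meets $Z$ is therefore contained in $Z$.

Suppose that such a cluster has $s\ge2$ members, the leftmost at $2^i$. This agent has average loss at least $(2^{i+s-1}-2^i)/s\ge2^{i+s-2}/s$. Domination gives $2^s/s\le16\alpha$. Since $s\le2\cdot2^{s/2}$, we obtain $s\le2\log_2(32\alpha)$. Covering the $h$ agents of $Z$ thus takes at least $h/(2\log_2(32\alpha))$ clusters. ∎

## B Missing Proofs from Section 6

### B.1 Proof of Lemma 7

*First part.* Let $O_j$ be a $c$-approximate set of at most $j$ centers. We may assume that $\Phi(O_j)$ is nonincreasing in $j$. Note that $\Phi(O_n)=0$. Put $j_1=1$. While $\Phi(O_{j_i})>0$, let $j_{i+1}$ be the least $j$ with $\Phi(O_j)\le\Phi(O_{j_i})/2$. Let $j_t$ be the last index obtained.

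Put $E_t=O_{j_t}$. For $i<t$, let $E_i\subseteq E_{i+1}$ consist of one nearest point of $E_{i+1}$ for each point of $O_{j_i}$. Then $|E_i|\le j_i$, and
$$d(x,E_i)\le2d(x,O_{j_i})+d(x,E_{i+1})\qquad\text{for every }x.$$
Taking norms and iterating gives $\Phi(E_i)\le2\sum_{l\ge i}\Phi(O_{j_l})\le4\Phi(O_{j_i})$.

List $E_1$, then $E_2\setminus E_1$, and so on, followed by the remaining agents. For $j_i\le j<j_{i+1}$, the first $j$ agents include $E_i$, and $\Phi(E_i)\le4\Phi(O_{j_i})\le8\Phi(O_j)$. For $j\ge j_t$, they include $E_t$, which has cost zero.

*Second part.* We build a cell tree greedily and descend into largest children, an idea that goes back to the descent through heaviest balls of Mettu & Plaxton (2003).

Use the radii $r_s=4^{s-1}$ and the rounds from the proof of Theorem 4. In round $s$, all cells are initially unused. While unused cells remain, choose an agent $y$ maximizing the total size of the unused cells that meet $B(y,r_s)$. Merge these cells into one cell of the next partition and mark them as used. This is ABSORB applied to balls in a greedy order, so the cells after round $s$ have diameter at most $4r_s$.

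Give each node $V$ the rank $\lceil n/|V|\rceil$. For $q=j$, the live nodes are those of size at least $n/j$. Minimal live nodes are disjoint, so there are at most $j$ of them. By Lemma 5, the set $E_j=\{z(V):V\in\mathcal H_j\}$ has at most $j$ members and meets every live node. These sets are nested, so we can order the agents such that the first $j$ include $E_j$ for every $j$.

Fix $x$ and $j$, and put $\rho=\rho_j(x)$. If $\rho=0$, then the cell of $x$ in $\mathcal P_0$ is live and $d(x,E_j)=0$. Otherwise, take the first round $s$ with $r_s\ge\rho$, so that $r_s\le4\rho$. Let $V$ be the first cell created in this round that meets $B(x,\rho)$. When $V$ was chosen, all cells meeting $B(x,\rho)$ were unused, and $y=x$ was a possible choice. Hence $|V|\ge|B(x,\rho)|\ge n/j$, and $V$ contains a point of $E_j$. Therefore $d(x,E_j)\le\rho+4r_s\le17\rho$. ∎

### B.2 Proof of Theorem 9

Choose $k$ with $k/(\varepsilon k+1)>\delta$, put $b=\lceil(1-\varepsilon)k\rceil$, and let $n$ be large. Place $n-b+1$ agents at the points $(\alpha+2)^i$ for $i=1,\dots,n-b+1$. Exponentially spaced agents are also used by Anonymous (2026) against linkage methods. Let $D$ be the diameter of this set. Add $b-1$ outliers, at distance more than $\alpha nD$ from each other and from all other agents.

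Placing a center at each outlier and at one other agent shows that $\operatorname{opt}_b(\Phi)\le nD$. So if $\Phi(\mathcal C)\le\alpha\operatorname{opt}_b(\Phi)$, then every outlier is a singleton. The other agents share $k-b+1\le\varepsilon k+1$ clusters.

Let $S$ be the largest of these clusters without its rightmost agent, whose position we call $y$. For large $n$,
$$|S|\ge\frac{n-b+1}{\varepsilon k+1}-1\ge\frac{\delta n}{k}.$$
All members of $S$ lie in $[0,y/(\alpha+2)]$. Each of them therefore has maximum loss at most $y/(\alpha+2)$ in $S$, and at least $(\alpha+1)y/(\alpha+2)$ in $\mathcal C$. Thus $S$ $\alpha$-blocks $\mathcal C$. ∎
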